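\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ko}{k_n^{\rm opt}}
\newcommand{\const}{\mathrm{const}}

\title{Threshold selection by maximal correlation\\ for truncated Pareto-type distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Beirlant, Fraga Alves, Gomes and Meerschaert (2014) choose the number of upper order statistics in a tail fit by maximizing the correlation in a truncated Pareto QQ-plot. We determine what this rule selects, for smooth Pareto-type distributions and every rate of growth of the truncation point. Under light or no truncation the selected number is asymptotically deterministic and exceeds the optimal one by an explicit logarithmic factor. The coverage of the usual confidence interval for the Pareto index then tends to zero. The same holds for the classical Pareto QQ-plot. Beyond a critical amount of truncation the logarithm disappears and the selected number has a non-degenerate limit law. For a fixed truncation point it is of order $n^{4/5}$. We derive two corrections of the rule, both free of tuning parameters. The first recovers the optimal sample fraction under light truncation. The second gives an asymptotically exact confidence interval for the local Pareto index at the truncation point, whether that point is fixed, growing or infinite.
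\end{abstract}

\section{Introduction}

A distribution function $F$ on $(0,\infty)$ is of Pareto (Pa) type with index $\alpha>0$ if $x^{\alpha}(1-F(x))$ is slowly varying at infinity. For quantities such as seismic moments or insured losses, values above some bound $T$ may be impossible. The data then follow the truncated Pareto (TPa) type distribution $F(x)/F(T)$, $x\le T$. The amount of truncation is measured by the odds
\[
D_T=(1-F(T))/F(T),
\]
and $T=\infty$, $D_T=0$ is the non-truncated case.

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent observations from this model, and put
\[
Y_j=\log X_{n-j+1,n},\qquad H_k=\frac1k\sum_{j=1}^kY_j-Y_{k+1},\qquad R_k=\frac{X_{n-k,n}}{X_{n,n}} .
\]
Aban {\it et al.} (2006) extended the Hill (1975) estimator $1/H_k$ to the solution $\hat\alpha_k>0$ of
\begin{equation}\label{alpha}
H_k=\frac1{\hat\alpha_k}+\frac{R_k^{\hat\alpha_k}\log R_k}{1-R_k^{\hat\alpha_k}} .
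\end{equation}
Beirlant {\it et al.} (2014, 2016) studied $\hat\alpha_k$ for deterministic $k$ when $T$ grows with $n$. In the 2014 paper, without trimming, the odds are estimated by
\begin{equation}\label{D}
\hat D_k=\max\left\{\frac kn\,\frac{R_k^{\hat\alpha_k}-1/(k+1)}{1-R_k^{\hat\alpha_k}},\,0\right\},
\end{equation}
and the fit is checked with the TPa QQ-plot, whose top part is
\begin{equation}\label{plot}
\bigl(Y_j,\ \log(\hat D_k+j/n)\bigr),\qquad j=1,\dots,k .
\end{equation}
Both papers propose the value $k^*>10$ of $k$ for which the correlation in \eqref{plot} is strongest, and apply it to data. Their limit theorems do not cover this random choice. We ask how large $k^*$ is and how good $\hat\alpha_{k^*}$ is.

Much is known about the choice of $k$ without truncation; see the review by Belzile and Davison (2026). The optimal sample fraction was estimated by Hall and Welsh (1985), Drees and Kaufmann (1998) and Danielsson {\it et al.} (2001). Rules with uniform guarantees are due to Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer {\it et al.} (2025). Beirlant {\it et al.} (1996) and Goegebeur {\it et al.} (2008) connect the choice of $k$ with the Pa QQ-plot and with tests of fit. Chakrabarty and Samorodnitsky (2012) prove consistency with a random $k$ in another truncation model, where the mass beyond the bound is moved instead of removed.

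The work closest to ours concerns the Kolmogorov distance rule of Clauset {\it et al.} (2009). Bhattacharya {\it et al.} (2020) proved its consistency. Drees {\it et al.} (2020) found its limit law for exact Pareto samples, assuming that a certain limit process has a unique minimizer. Neither paper allows truncation. For the correlation rule we know of no asymptotic result, even for the classical Pa QQ-plot. One ingredient is known: for an exponential sample of size $k$, one minus the squared correlation of the QQ-plot behaves like $(\log k)/k$ (Lockhart, 1985).

Our answer depends on $nD_T^{2\beta+1}$, where $-\beta$ is the second order parameter of $F$. If this quantity tends to $0$, then $k^*$ is too large by a power of a logarithm, and the bias of $\hat\alpha_{k^*}$ dominates its standard deviation. If it stays away from $0$, then $k^*$ remains random in the limit and no logarithm appears. In both cases the maximization runs over the whole range $10<k<n$.

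Section 2 describes the rule and two corrections of it. Section 3 contains the asymptotic results, and Section 4 works them out for some standard models.

\section{Statistical methods for choosing the threshold}

Write $L_k=-\log R_k$ and $\hat\lambda_k=\hat\alpha_kL_k$, and for $u>0$ let
\[
\psi(u)=\frac1u-\frac1{e^u-1},\qquad \delta(u)=-u^2\psi'(u)=1-\frac{u^2e^u}{(e^u-1)^2} .
\]
Here $u\psi(u)$ and $\delta(u)$ are the mean and variance of a standard exponential variable truncated at $u$. Equation \eqref{alpha} reads $\psi(\hat\lambda_k)=H_k/L_k$. As $\psi$ decreases from $1/2$ to $0$, the estimator exists exactly when $0<H_k<L_k/2$. The asymptotic variance found by Beirlant {\it et al.} (2014) leads to the interval
\begin{equation}\label{CI}
{\rm CI}_k=\hat\alpha_k\Bigl(1\pm z\,\bigl(k\,\delta(\hat\lambda_k)\bigr)^{-1/2}\Bigr),
\end{equation}
where $z$ is a standard normal quantile.

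Put $\hat m_k=n\hat D_k$ and, for $\mu\ge0$,
\[
S_k(\mu)=\min_{a_0,a_1}\sum_{j=1}^k\bigl(Y_j-a_0-a_1\log(j+\mu)\bigr)^2,\qquad V_k=\min_{a_0}\sum_{j=1}^k(Y_j-a_0)^2 .
\]
One minus the squared correlation in \eqref{plot} equals
\[
\Delta_k=S_k(\hat m_k)/V_k .
\]
The correlation is negative, so it is its absolute value that is maximized. Thus $k^*$ is the smallest minimizer of $\Delta_k$ among those $10<k<n$ for which $\hat\alpha_k$ exists. All estimators in our theorems exist with probability tending to one, and may be defined arbitrarily otherwise.

The first correction is
\begin{equation}\label{ktilde}
\tilde k=\Bigl\lceil k^*\bigl(1+\chi(\hat\beta)\hat\lambda_{k^*}\bigr)^{-1/(2\hat\beta+1)}\Bigr\rceil,
\end{equation}
where
\[
\chi(\beta)=\frac{(1+\beta)^2(1+2\beta)}{\beta^2},\qquad \hat\beta=\frac{\log k^*}{2\log(n/k^*)} .
\]
The idea of rescaling the minimizer of an auxiliary criterion, and of reading $\beta$ from its logarithm, is taken from Danielsson {\it et al.} (2001); see also Bladt {\it et al.} (2020). The factor $\hat\lambda_{k^*}$ adapts the correction to the unknown amount of truncation. The second correction is meant for confidence intervals and undersmooths:
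\begin{equation}\label{kcirc}
k^\circ=\lceil k^*/\log n\rceil .
\end{equation}

\section{Asymptotic behaviour of the selected threshold and of the estimators}

Throughout, $F$ is a fixed continuous distribution function on $(0,\infty)$ with $\int(\log x)^2dF(x)<\infty$ and quantile function $Q$. Where $F$ has a positive continuous density $f$ we put
\[
\varphi(s)=Q(1-s)\,f(Q(1-s)),\qquad\text{so that}\qquad \frac{d}{ds}\log Q(1-s)=-\frac1{\varphi(s)} .
\]
A strict Pareto distribution has $\varphi(s)=\alpha s$. With $s_T=1-F(T)$, we assume one of the following conditions.
\begin{enumerate}
\item[(C1)] $T=T_n\to\infty$, the value $T_n=\infty$ being allowed. The function $\varphi$ is defined and twice continuously differentiable on some interval $(0,s_0)$, and for some $\alpha,\beta>0$ and $c\ne0$,
\[
\varphi(s)\sim\alpha s,\qquad \varphi''(s)\sim\alpha c\beta(1+\beta)s^{\beta-1}\qquad(s\downarrow0).
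\]
\item[(C2)] $T$ is fixed and $0<s_T<1$. The function $\varphi$ is defined and twice continuously differentiable near $s_T$, with $\varphi'(s_T)>0$ and $\varphi''(s_T)\ne0$.
\end{enumerate}
Integrating (C1) gives, as $s\downarrow0$,
\begin{equation}\label{second}
\begin{split}
\varphi'(s)/\alpha&=1+(1+\beta)c\,s^\beta(1+o(1)),\\
\alpha\log Q(1-s)&=\const-\log s+(c/\beta)s^\beta(1+o(1)).
\end{split}
\end{equation}
So (C1) is a smooth version of the model of Hall and Welsh (1985). In the notation of Beirlant {\it et al.} (2014), $\rho^*=-\alpha\beta$. The \emph{local Pareto index} at the truncation point is
\[
\alpha_T=\varphi'(s_T)=-1-Tf'(T)/f(T),\qquad \alpha_\infty=\alpha .
\]

We distinguish two regimes, borrowing their names from Beirlant {\it et al.} (2016). \emph{Light truncation} means that (C1) holds and $nD_T^{2\beta+1}\to0$. Then
\[
\Lambda_n=\log\frac{n^{2\beta/(2\beta+1)}}{1+nD_T}\to\infty,
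\]
and we set
\begin{equation}\label{knL}
\ko=\left(\frac{(1+\beta)^2n^{2\beta}}{2\beta c^2}\right)^{1/(2\beta+1)},\qquad
k_n=\ko\,\bigl(\chi(\beta)\Lambda_n\bigr)^{1/(2\beta+1)} .
\end{equation}
The number $\ko$ minimizes the usual asymptotic mean squared error $1/k+c^2(k/n)^{2\beta}/(1+\beta)^2$ of $\hat\alpha_k/\alpha$.

\emph{Rough truncation} means that either (C1) holds and $nD_T^{2\beta+1}\to\zeta\in(0,\infty]$, or (C2) holds. Then we set
\begin{equation}\label{knR}
k_n=\left(\frac{6n^2\varphi(s_T)}{F(T)^2\,|\varphi''(s_T)|}\right)^{2/5},\qquad m_T=\frac{n\,\varphi(s_T)}{F(T)\,\alpha_T},
\end{equation}
and let $\sigma$ be the eventual sign of $\varphi''(s_T)$. Under (C1) we have $m_T\sim nD_T$, $k_n\asymp n^{4/5}D_T^{(4-2\beta)/5}$ and
\[
k_n/m_T\to\kappa=\left(\frac{36}{c^2\beta^2(1+\beta)^2\zeta}\right)^{1/5}\in[0,\infty).
\]
Under (C2) we have $k_n\asymp n^{4/5}$ and $k_n/m_T\to\kappa=0$, and we put $\beta=2$ by convention.

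To describe the limit under rough truncation let
\begin{gather*}
h(u)=\int_0^u\frac{dv}{1+\kappa v},\qquad q(u)=\int_0^u\frac{v\,dv}{(1+\kappa v)^2},\\
g(u)=\int_0^u\frac{6}{(1+\kappa v)^2}\int_0^v(v-w)(1+\kappa w)^{\beta-1}dw\,dv .
\end{gather*}
For $\kappa=0$ these are $u$, $u^2/2$ and $u^3$. A bar denotes a running mean, as in $\bar h(t)=t^{-1}\int_0^th(u)du$, and $I(t)=\int_0^t(h(u)-\bar h(t))^2du$. With $W$ a standard Wiener process, put
\[
B(u)=\frac{W(u)}{1+\kappa u}+g(u),
\]
and define for $t>0$ the following functionals of $B$:
\begin{gather*}
\cM(t)=\frac{\bar h(t)B(t)-h(t)\bar B(t)}{I(t)},\qquad \cA(t)=\frac{t\cM(t)+\kappa B(t)}{h(t)},\\
\cC(t)=\frac1{I(t)}\min_{a_0,a_1}\int_0^t\bigl(B(u)-(1+\kappa t)\cM(t)q(u)-a_0-a_1h(u)\bigr)^2du .
\end{gather*}
All proofs are in the Appendices.

\begin{prop}\label{p1}\
\begin{enumerate}[(a)]
\item Almost surely $\cC$ has at most one minimizer on $(0,\infty)$. No fixed $t_0$ is a minimizer with probability one.
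\item If $g$ is replaced by $0$, then $I(t)^{1/2}\cA(t)$ is standard normal for every $t>0$.
\end{enumerate}
\end{prop}

\begin{thm}\label{t1}\
\begin{enumerate}[(a)]
\item Under light truncation, with $k_n$ from \eqref{knL},
\[
\frac{k^*}{k_n}\to_p1,\qquad
\sqrt{\frac{k^*}{\Lambda_n}}\left(\frac{\hat\alpha_{k^*}}\alpha-1\right)\to_p{\rm sign}(c)\sqrt{\frac{\chi(\beta)}{2\beta}} .
\]
\item Under rough truncation $\cC$ almost surely has a unique minimizer $\tau\in(0,\infty)$, and with $k_n$ from \eqref{knR},
\[
\left(\frac{k^*}{k_n},\ \frac{k_n^{3/2}}{m_T}\Bigl(\frac{\hat\alpha_{k^*}}{\alpha_T}-1\Bigr)\right)\to_d\bigl(\tau,\ \sigma\cA(\tau)\bigr).
\]
\item If (C1) holds and $nD_T^{2\beta+1}\to\infty$, then $D_T^{-\beta}(\hat\alpha_{k^*}/\alpha-1)\to_p(1+\beta)c$.
\end{enumerate}
In cases (a) and (c), $\PP(\alpha\in{\rm CI}_{k^*})\to0$ for every fixed $z$.
\end{thm}

\noindent{\bf Remark 1.} Some truncation improves the estimator. For $T=\infty$ the error $\hat\alpha_{k^*}-\alpha$ has exact order $(\log n/n)^{\beta/(2\beta+1)}$. For $D_T\asymp n^{-1/(2\beta+1)}$ it is $O_p(n^{-\beta/(2\beta+1)})$, by (b) and \eqref{second}. The logarithm comes from the scatter of the largest observations around the fitted line, and truncation damps that scatter.

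\medskip\noindent{\bf Remark 2.} When $\kappa=0$ the law of $(\tau,\cA(\tau))$ contains no parameter. For fixed $T$, part (b) gives $\hat\alpha_{k^*}=\alpha_T+O_p(n^{-1/5})$. In their Remark 1, Beirlant {\it et al.} (2014) advise $k=n^{1-\eta}$ with $0<\eta<1/3$ under strong truncation. For fixed $T$ their rule selects $\eta=1/5$.

\begin{thm}\label{t2}\
\begin{enumerate}[(a)]
\item Under light truncation,
\[
\frac{\tilde k}{\ko}\to_p1,\qquad \sqrt{\ko}\left(\frac{\hat\alpha_{\tilde k}}\alpha-1\right)\to_d\mathcal N\left(\frac{{\rm sign}(c)}{\sqrt{2\beta}},\,1\right).
\]
Under rough truncation, $\hat\alpha_{\tilde k}-\alpha_T=O_p(m_T/k_n^{3/2})$. For every sequence $T_n$ allowed by (C1),
\[
\hat\alpha_{\tilde k}-\alpha=O_p\bigl(n^{-\beta/(2\beta+1)}+D_T^\beta\bigr).
\]
\item Under (C2), and for every sequence $T_n$ allowed by (C1),
\[
\sqrt{k^\circ\delta(\hat\lambda_{k^\circ})}\left(\frac{\hat\alpha_{k^\circ}}{\alpha_T}-1\right)\to_d\mathcal N(0,1),
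\]
and ${\rm CI}_{k^\circ}$ covers $\alpha_T$ with probability tending to its nominal level. If (C1) holds and $nD_T^{2\beta+1}$ is bounded, both statements also hold with $\alpha$ in place of $\alpha_T$.
\end{enumerate}
\end{thm}

\noindent{\bf Remark 3.} The rate $n^{-\beta/(2\beta+1)}$ is the minimax rate of Hall and Welsh (1984). The term $D_T^\beta$ is the order of $\alpha_T-\alpha$, the change of the local index over the range that is never observed. Our results are for a fixed $F$ and are not uniform over second order classes. They therefore do not conflict with the limits to uniform adaptation in Carpentier and Kim (2014, 2015).

\medskip\noindent{\bf Remark 4.} Let $T=\infty$ and let $k^*$ maximize the absolute correlation in the classical Pa QQ-plot, so that $\hat D_k$ is replaced by $0$ in \eqref{plot}. Then Theorem \ref{t1}(a) and the light truncation statements of Theorem \ref{t2} remain true, for $\hat\alpha_k$ and also for the Hill estimator $1/H_k$. One may replace $\hat\lambda_{k^*}$ by $\log k^*$ in \eqref{ktilde}, and $\delta$ by $1$ in \eqref{CI}. This is checked at the end of Appendix 3.

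\section{Examples}

The Burr distribution $1-F(x)=(1+x^{\alpha\beta})^{-1/\beta}$ has $\varphi(s)=\alpha s(1-s^\beta)$, so (C1) holds with $c=-1$. The Fr\'echet distribution has $\varphi(s)=-\alpha(1-s)\log(1-s)$, with $\beta=1$ and $c=-1/2$. The absolute value of a Cauchy variable has $\varphi(s)=\sin(\pi s)/\pi$, with $\alpha=1$, $\beta=2$ and $c=-\pi^2/6$.

Beirlant {\it et al.} (2014) simulate the Burr model with $\alpha=2$ and $\beta=1$. Without truncation, $\chi(1)=12$ and $\Lambda_n=\frac23\log n$ give
\[
\ko=(2n^2)^{1/3},\qquad k_n=2(\log n)^{1/3}\,\ko .
\]
To first order, $\hat\alpha_{k^*}$ lies $2\sqrt{\log n}$ standard errors below $\alpha$.

They also truncate this model at $T=3$, where $s_T=0.1$. Here (C2) holds with $k_n=(n^2/3)^{2/5}$, $m_T=n/8$ and $\alpha_T=1.6$. Hence $\hat\alpha_{k^*}\to_p1.6$, which agrees in direction with the underestimation of $\alpha=2$ that they report.

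These are first order asymptotic statements, and we have not carried out simulations. Under light truncation the expansion is in $\Lambda_n\le\log n$, so slow convergence should be expected.

\section{Conclusion}

We have found the asymptotic behaviour of the maximal correlation rule for Pa-type and TPa-type distributions.
\begin{itemize}
\item Under light or no truncation the rule takes too many observations, by the factor $(\chi(\beta)\Lambda_n)^{1/(2\beta+1)}$. The loss in rate is only logarithmic, but the usual confidence interval fails.
\item The behaviour changes at $D_T\asymp n^{-1/(2\beta+1)}$. From there on $k^*/k_n$ has a non-degenerate limit law.
\item The corrections $\tilde k$ and $k^\circ$ give the optimal sample fraction under light truncation and a valid interval for $\alpha_T$ in all regimes. They need no knowledge of $T$ or of the second order parameters.
\end{itemize}
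Trimmed and weighted versions of the plot, extreme quantile estimators at the selected threshold, and the finite sample behaviour of the corrections remain to be studied.

\section*{Appendix 1. Derivation of Proposition \ref{p1}}

(a) It suffices to show for rationals $0<t_1<t_2<t_3<t_4$ that the minima of $\cC$ over $[t_1,t_2]$ and $[t_3,t_4]$ are almost surely different. Choose a smooth function $w$ supported in $(t_2,t_3)$, with $\int w^2=1$, orthogonal in $L^2$ to $1$, $h$ and $q$. Replace $B$ by $B+xw$ with $x\in\mathbb R$. For $t\le t_2$ this does not change $\cC(t)$. For $t\ge t_3$ it does not change $\cM(t)$, and it adds $(x+\int Bw)^2-(\int Bw)^2$ to $I(t)\cC(t)$. The minimum over $[t_3,t_4]$ is thus strictly increasing in $|x+\int Bw|$, so for each path a tie occurs for at most two values of $x$. By Fubini's theorem there is an $x$ for which $B+xw$ almost surely has no tie. By the Cameron--Martin theorem the laws of $B$ and $B+xw$ are equivalent, so the same holds for $B$.

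For the second statement, consider the continuous paths on $[0,t_0]$ that start at $0$ and satisfy $\cC(t_0/2)<\cC(t_0)$. This set is open. It contains any $w$ as above that is supported in $(t_0/2,t_0)$. Since the law of $B$ has full support, the set has positive probability.

(b) Write $h=h(t)$ and $\bar h=\bar h(t)$. Integrating $h(u)-\bar h$ and its square by parts against $d(1+\kappa u)$ gives
\[
(1+\kappa t)(h-\bar h)=t-\bar h,\qquad \kappa I(t)=(1+\kappa t)(h-\bar h)^2-\bar h^2 .
\]
Hence $t\bar h+\kappa I(t)=(1+\kappa t)(h-\bar h)h$, and with $B(u)=W(u)/(1+\kappa u)$,
\[
I(t)\cA(t)=(h-\bar h)W(t)-\int_0^tW(u)\,dh(u)=\int_0^t(h(u)-\bar h)\,dW(u).
\]
This variable is centred normal with variance $I(t)$. \qed

\section*{Appendix 2. Excluding small and large values of $k$}

Indices are rounded up to integers where needed. Let $\Gamma_j$ be the partial sums of independent standard exponential variables. Put $N=\lfloor n/\log n\rfloor$, $m=nD_T$ and
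\[
y(x)=\log Q\Bigl(1-\frac{x+m}{n+m}\Bigr),\qquad p(x)=-\frac1{y'(x)}=(n+m)\,\varphi\Bigl(\frac{x+m}{n+m}\Bigr).
\]
Then $Y_j=y(nU_{j,n})$ for uniform order statistics $U_{j,n}$. For $J=N+1$, the ratio of the densities of $(nU_{j,n})_{j\le J}$ and $(\Gamma_j)_{j\le J}$, at a point with last coordinate $x<n$, is
\[
\frac{n!}{(n-J)!\,n^J}(1-x/n)^{n-J}e^x .
\]
Its logarithm is $O((J+(x-J)^2)/n)$ for $x\le2J$, and hence is $o_p(1)$ at $x=\Gamma_J$. By Scheff\'e's lemma the total variation distance tends to $0$. Discarding one event of vanishing probability, we may therefore assume that
\[
Y_j=y(\Gamma_j),\qquad j\le N+1 .
\]

Let $\Omega_M=\{j/M\le\Gamma_j\le Mj\text{ for all }j\ge1\}$. Then $\PP(\Omega_M)\to1$ as $M\to\infty$. Below, $n$ is large and $C$ denotes constants that may depend on $M$ and on the model, but not on $n$, $k$ or $K$. Under (C1) or (C2), uniformly in $0<x\le M(N+1)$,
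\begin{equation}\label{pbounds}
p(x)\asymp x+m,\qquad |p''(x)|\asymp\frac1{x+m}\Bigl(\frac{x+m}n\Bigr)^{\beta}.
\end{equation}
Put
\[
\theta_k=\frac k{k+m},\qquad \omega_k=\theta_k^2\Bigl(\frac{k+m}n\Bigr)^\beta,\qquad S_k=\inf_{\mu\ge0}S_k(\mu).
\]
The derivative of $\log\omega_k$ with respect to $\log k$ is $\beta\theta_k+2(1-\theta_k)$, so
\begin{equation}\label{omega}
\omega_{tk}\ge t^{\min(\beta,2)}\omega_k\qquad(t\ge1).
\end{equation}
Both $S_k$ and $V_k$ are non-decreasing in $k$, and $\Delta_k\ge S_k/V_k$. Moreover $S_k$ is the squared distance from $(Y_j)_{j\le k}$ to the class $\cG$ of curves $a_0+a_1\log(x+\mu)$, $\mu\ge0$.

On $\Omega_M$, for $j\le k\le N$, \eqref{pbounds} gives
\[
0\le Y_j-y(Mk)\le C\int_{j/M}^{Mk}\frac{x}{x+m}\,\frac{dx}x\le C\theta_k\log(M^2k/j).
\]
Therefore
\begin{equation}\label{V}
V_k\le Ck\theta_k^2\qquad\text{on }\Omega_M,\quad k\le N .
\end{equation}
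The first lemma shows that the noise is rarely fitted well by accident.

\begin{lem}\label{l1}
For $11\le K\le N$ and $\eps>0$, $\ \PP(S_K<\eps^2\theta_K^2,\ \Omega_M)\le C\eps$.
\end{lem}

\begin{proof}
Let $r=\lfloor K/5\rfloor$, fix an integer $j\in(r,2r]$, and put $j_i=j+ir$ for $0\le i\le3$. Let $d$ be the difference of two curves in $\cG$, with shifts $\mu$ and $\mu'$. Then $d'=\ell w$, where $\ell$ is affine and $w(x)=1/((x+\mu)(x+\mu'))$ varies by a factor of at most $25$ on $[r,5r]$. So
\[
d(j_i)-d(j_{i-1})=w_i\,\ell(x_i),\qquad i=1,2,3,
\]
where $w_i$ and $x_i$ are the mass and the barycentre of $w$ on $[j_{i-1},j_i]$. The $w_i$ agree within a factor $25$, while $x_2-x_1\ge r/25$ and $x_3-x_2\le2r$. Linear extrapolation of $\ell$ now gives
\begin{equation}\label{extra}
|d(j_3)|\le C\max_{i\le2}|d(j_i)| ,
\end{equation}
uniformly in $\mu$ and $\mu'$.

Let $\eta=\eps\theta_K(2/r)^{1/2}$. Let $G_j$ be the event that some $\gamma\in\cG$ satisfies $|Y_{j_i}-\gamma(j_i)|<\eta$ for $0\le i\le3$. Given $\Gamma_1,\dots,\Gamma_{j_2}$, this event confines $Y_{j_3}$ to an interval of length $C\eta$, by \eqref{extra}. By \eqref{pbounds}, $G_j\cap\Omega_M$ then confines $\Gamma_{j_3}$ to an interval of length $C\eta(K+m)$. The increment $\Gamma_{j_3}-\Gamma_{j_2}$ is independent of the conditioning variables and has density at most $Cr^{-1/2}$. Thus
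\[
\PP(G_j\cap\Omega_M)\le C\eta(K+m)r^{-1/2}\le C\eps .
\]
If $S_K<\eps^2\theta_K^2$, some curve has fewer than $r/2$ residuals of size $\eta$ or more. The $r$ quadruples $(j_0,\dots,j_3)$ are disjoint, so at least $r/2$ of the events $G_j$ occur. Markov's inequality for their number completes the proof.
\end{proof}

The second lemma shows that the curvature of $p$ cannot be absorbed by the shift $\mu$. We use the following fact, for a differentiable function $d$ and positive integers $i$, $r$:
\begin{equation}\label{MV}
\sum_{i<j\le i+3r}d(j)^2\le r\eta^2\quad\Longrightarrow\quad |d'(x)|\le\frac{2\eta}r\ \text{ for some }x\in(i,i+3r).
\end{equation}
Indeed, the first and the last third of the range each contain an integer with $|d|\le\eta$, and the mean value theorem applies.

\begin{lem}\label{l2}
There is $c_0>0$ such that, for $12\le K\le N$,
\[
\PP(S_K<c_0K\theta_K^2\omega_K^2,\ \Omega_M)\le C/(K\omega_K^2).
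\]
\end{lem}

\begin{proof}
Let $r=\lfloor K/12\rfloor$, take $\gamma\in\cG$, and define $\eta\ge0$ by $r\eta^2=\sum_{r<j\le K}(y(j)-\gamma(j))^2$. Apply \eqref{MV} with $i=r,5r,9r$. This gives points $x_1,x_2,x_3\in[r,K]$, at least $r$ apart, where $|y'-\gamma'|\le2\eta/r$. On $[r,K]$ we have $|y'|\asymp1/(K+m)$. So either $\eta\ge\theta_K/C$, or $|\gamma'(x_i)|\ge|y'(x_i)|/2$ for all $i$. In the second case
\[
|p(x_i)+1/\gamma'(x_i)|\le C\eta(K+m)^2/K .
\]
The function $1/\gamma'$ is affine. Taking the second divided difference therefore gives $|p''(x)|\le C\eta(K+m)^2/K^3$ for some $x\in[r,K]$. By \eqref{pbounds}, $\eta\ge\theta_K\omega_K/C$. Since $\omega_K$ is bounded, this holds in the first case too.

Hence, for some $c_0>0$, the vector $(y(j))_{r<j\le K}$ is at distance at least $2(c_0K)^{1/2}\theta_K\omega_K$ from $\cG$. On $\Omega_M$,
\[
\sum_{r<j\le K}(Y_j-y(j))^2\le C\sum_{r<j\le K}\frac{(\Gamma_j-j)^2}{(j+m)^2},
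\]
and the right side has mean at most $C\theta_K^2$. The triangle inequality and Markov's inequality give the result.
\end{proof}

\begin{prop}\label{p2}
For $12\le K\le N$ and $x>0$,
\begin{enumerate}[(a)]
\item $\PP(\min_{10<k\le K}S_k/V_k<x,\ \Omega_M)\le C(xK)^{1/2}$;
\item $\PP(\min_{K\le k\le N}S_k/V_k<\omega_K^2/C,\ \Omega_M)\le C/(K\omega_K^2)$;
\item $\PP(\min_{N\le k<n}S_k/V_k<(\log n)^{-2\beta-8})\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
If $K'\le k\le\min(2K',N)$, then \eqref{V} gives $S_k/V_k\ge S_{K'}/(CK'\theta_{K'}^2)$ on $\Omega_M$. For (a), apply Lemma \ref{l1} with $\eps^2=CxK'$ and sum over $K'=11\cdot2^i\le K$. For (b), apply Lemma \ref{l2} and sum over $K'=2^iK\le N$, using that $\omega_k$ increases. For (c), note that $\theta_N\ge1/(C\log n)$ and $\omega_N\ge(\log n)^{-\beta-2}/C$. By Lemma \ref{l2}, $S_N\ge n(\log n)^{-2\beta-7}/C$ on $\Omega_M$, outside an event of vanishing probability. Finally $V_k\le\sum_{j\le n}Y_j^2=O_p(n)$.
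\end{proof}

\section*{Appendix 3. Proofs of Theorems \ref{t1} and \ref{t2}}

We first linearize the estimators. Given $a>0$ and $\mu\ge0$, write
\begin{equation}\label{e}
aY_j=\const-\log(j+\mu)+e_j,\qquad \lambda=\lambda_k=\log\Bigl(1+\frac k{1+\mu}\Bigr),
\end{equation}
and $\bar e=k^{-1}\sum_{j\le k}e_j$. We have
\[
\frac1k\int_1^{k+1}\log\frac{k+1+\mu}{x+\mu}\,dx=\lambda\psi(\lambda),
\]
and the integrand decreases from $\lambda$ to $0$. Hence
\begin{equation}\label{HL}
aL_k=\lambda+e_1-e_{k+1},\qquad aH_k=\lambda\psi(\lambda)+\bar e-e_{k+1}+O(\lambda/k).
\end{equation}
So $H_k/L_k=\psi(\lambda)+Z/(aL_k)$, where
\[
Z=\bar e-e_{k+1}-\psi(\lambda)(e_1-e_{k+1})+O(\lambda/k).
\]
Since $\delta(u)\sim u^2/12$ at $0$ and $\delta(\infty)=1$, we have $\psi(\lambda(1+x))-\psi(\lambda)\sim-x\delta(\lambda)/\lambda$ as $x\to0$, uniformly in $\lambda>0$. Therefore, whenever $(e_1-e_{k+1})/\lambda\to0$ and $Z/\delta(\lambda)\to0$, the estimator eventually exists and
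\begin{equation}\label{lambda}
\hat\lambda_k/\lambda-1=-(1+o(1))\,Z/\delta(\lambda).
\end{equation}
Definition \eqref{D} says that $\hat m_k$ is the positive part of $\frac k{k+1}\bigl(k/(e^{\hat\lambda_k}-1)-1\bigr)$. Thus
\begin{equation}\label{mhat}
1+\hat m_k=\max\Bigl\{\frac k{e^{\hat\lambda_k}-1},1\Bigr\}(1+O(1/k)),\qquad\text{while}\quad 1+\mu=\frac k{e^\lambda-1} .
\end{equation}

In the next two propositions, ``uniformly'' means uniformly for $t=k/K$ in compact subsets of $(0,\infty)$. It includes the existence of all these $\hat\alpha_k$ with probability tending to one. Let $W_K$ be the linear interpolation of $W_K(j/K)=K^{-1/2}(j-\Gamma_j)$, with $\Gamma_0=0$. By Donsker's theorem $W_K\to_dW$ as $K\to\infty$, in the topology of locally uniform convergence. For finite $T$ note that $p'(0)=\alpha_T$ and $p(0)=\alpha_Tm_T$, with $m_T$ as in \eqref{knR}.

\begin{prop}\label{p3}
Assume (C1) with $T$ finite, or (C2). Let $K\to\infty$ with $K=o(N)$, and suppose that
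\[
K/m_T\to\kappa<\infty,\qquad \eps:=m_T/K^{3/2}\to0,\qquad \frac{p''(0)K^{5/2}}{6p(0)}\to\varrho\in\mathbb R .
\]
Let $\cM_K,\cA_K,\cC_K$ be the functionals of Section 3, for this $\kappa$, evaluated at $B_K(u)=W_K(u)/(1+\kappa u)+\varrho g(u)$. Then, uniformly,
\begin{gather*}
\hat\alpha_k/\alpha_T-1=\eps\,(\cA_K(t)+o_p(1)),\qquad K\Delta_k=\cC_K(t)+o_p(1),\\
\hat\lambda_k=\kappa h(t)+o_p(1),\qquad \eps^2k\,\delta(\hat\lambda_k)=I(t)+o_p(1).
\end{gather*}
\end{prop}

\begin{proof}
Put $\kappa_n=K/m_T$ and $s_n=K^{1/2}/m_T=\eps\kappa_n^2$. The function
\[
b(x)=\alpha_T(y(x)-y(0))+\log(1+x/m_T)
\]
has derivative
\[
b'(x)=\frac{p(x)-p(0)-p'(0)x}{(x+m_T)p(x)}=\frac{\int_0^x(x-w)p''(w)dw}{(x+m_T)p(x)} .
\]
Locally uniformly in $u\ge0$ we have $p''(Ku)/p''(0)\to(1+\kappa u)^{\beta-1}$ and $p(Ku)/p(0)\to1+\kappa u$. Hence $b(Ku)/s_n\to\varrho g(u)$ locally uniformly. Take $(a,\mu)=(\alpha_T,m_T)$ in \eqref{e}. Then, uniformly for $j/K$ bounded,
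\[
e_j=b(\Gamma_j)-\log\frac{\Gamma_j+m_T}{j+m_T}=s_n\bigl(B_K(j/K)+o_p(1)\bigr).
\]
In particular $e_1=o_p(s_n)$. Also $\lambda/k=o(s_n)$, and
\[
\lambda/\kappa_n\to h(t),\qquad 1-\psi(\lambda)\to\bar h(t)/h(t),\qquad \delta(\lambda)/\kappa_n^2\to I(t)/t .
\]
For $\kappa>0$ the last two limits hold because $\kappa(h(t)-h(U))$, with $U$ uniform on $[0,t]$, is standard exponential truncated at $\kappa h(t)$. For $\kappa=0$ they follow from $\psi(0+)=1/2$ and $\delta(u)\sim u^2/12$. Thus $Z/s_n=-I(t)\cM_K(t)/h(t)+o_p(1)$, and by \eqref{lambda},
\[
\frac{\hat\lambda_k}\lambda-1=\eps\Bigl(\frac{t\cM_K(t)}{h(t)}+o_p(1)\Bigr),\qquad
\frac{e_1-e_{k+1}}\lambda=-\eps\Bigl(\frac{\kappa B_K(t)}{h(t)}+o_p(1)\Bigr).
\]
Since $\hat\alpha_k/\alpha_T=\hat\lambda_k/(\lambda+e_1-e_{k+1})$, this proves all claims except the one on $\Delta_k$.

Let $v=(1+\hat m_k)/(1+m_T)$. We have $1/k=o(\eps)$ and $\lambda e^\lambda/(e^\lambda-1)\to(1+\kappa t)h(t)/t$. So \eqref{mhat} gives
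\[
v-1=-\eps\bigl((1+\kappa t)\cM_K(t)+o_p(1)\bigr).
\]
Integrate the identity
\[
\frac d{dx}\bigl\{v\log(x+\hat m_k)-\log(x+m_T)\bigr\}=\frac{(v-1)(x-1)}{(x+\hat m_k)(x+m_T)}
\]
from $1$ to $j$. Uniformly in $j\le k$ we obtain
\[
\alpha_TY_j+v\log(j+\hat m_k)=\const+s_n\bigl(B_K(j/K)-(1+\kappa t)\cM_K(t)q(j/K)+o_p(1)\bigr).
\]
Both $\log(j+\hat m_k)$ and $-\alpha_TY_j$ have the form $\const+\kappa_n(h(j/K)+o_p(1))$. Replacing the sums in the least squares formulas by integrals, which is allowed because $B_K$ is tight, gives
\[
\alpha_T^2S_k(\hat m_k)=Ks_n^2\bigl(I(t)\cC_K(t)+o_p(1)\bigr),\qquad \alpha_T^2V_k=K\kappa_n^2\bigl(I(t)+o_p(1)\bigr).
\]
Finally $s_n^2/\kappa_n^2=1/K$.
\end{proof}

For a single deterministic $k$, expansions like part (a) of the next result appear in Beirlant {\it et al.} (2014, 2016). We need the uniform version. The term $\lambda_K$ in part (b) extends the logarithm of Lockhart (1985).

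\begin{prop}\label{p4}
Assume (C1). Let $K/(1+m)\to\infty$ and $n^{\eta}\le K\le n^{1-\eta}$ for some $\eta>0$. Put $A_k=c(k/n)^\beta$, $\eps=K^{-1/2}+|A_K|$ and $\lambda_k=\log(1+k/(1+m))$.
\begin{enumerate}[(a)]
\item Uniformly, $\hat\lambda_k=\lambda_k+O_p(1)$ and
\[
\frac{\hat\alpha_k}\alpha-1=\frac{A_k}{1+\beta}-\frac1k\sum_{j=1}^k(E_j-1)+o_p(\eps),
\]
where $E_j=j\log(\Gamma_{j+1}/\Gamma_j)$ are independent standard exponential variables.
\item If also $KA_K^2=O(\lambda_K)$, then $\alpha^2V_K/K\to_p1$, and each of $\alpha^2S_K$, $\alpha^2S_K(m)$ and $\alpha^2S_K(\hat m_K)$ equals
\begin{equation}\label{Sexp}
\lambda_K+\frac{KA_K^2}{(1+\beta)^2\chi(\beta)}+o_p(\lambda_K).
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Take $(a,\mu)=(\alpha,m)$ in \eqref{e}. Then $\lambda\to\infty$ and $\lambda\eps\to0$. We have $\max_{j\le k+1}|\Gamma_j+m-j|=o_p(k)$. By \eqref{second} we can therefore take $e_j=z_j+b_j$, where, uniformly in $j\le k+1$,
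\[
z_j=\log\frac{j+m}{\Gamma_j+m},\qquad b_j=\frac{A_k}\beta\bigl((j/k)^\beta+o_p(1)\bigr).
\]
On $\Omega_M$,
\begin{equation}\label{z}
|z_j|\le\frac{M|\Gamma_j-j|}{j+m},\qquad \Bigl|z_j-\log\frac j{\Gamma_j}\Bigr|\le\frac{M^2m\,|\Gamma_j-j|}{j(j+m)} .
\end{equation}

(a) The law of the $E_j$ is R\'enyi's representation. The second bound in \eqref{z}, summed over all $j$, has mean $O(m^{1/2})=o(K^{1/2})$. Moreover $\sum_{j\le k}\log(\Gamma_{k+1}/\Gamma_j)=\sum_{j\le k}E_j$ and $\sum_{j\le k}\log((k+1)/j)=k+O(\log k)$. With Kolmogorov's maximal inequality we get, uniformly,
\[
\bar e-e_{k+1}=\frac1k\sum_{j\le k}(E_j-1)-\frac{A_k}{1+\beta}+o_p(\eps)=O_p(\eps),
\]
and $e_1-e_{k+1}=O_p(\eps+1/(1+m))$. Put $\eps'=\lambda\eps+1/(1+m)$, which is bounded. As $\psi(\lambda)\le1/\lambda$, we have $\lambda Z=O_p(\eps')$, and \eqref{lambda} gives
\begin{equation}\label{lamL}
\hat\lambda_k-\lambda=O_p(\eps').
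\end{equation}
By \eqref{alpha} and \eqref{HL},
\[
\frac\alpha{\hat\alpha_k}=\alpha H_k+\frac{\alpha L_k}{e^{\hat\lambda_k}-1}
=1+\bar e-e_{k+1}+O(\lambda/k)+O_p\Bigl(\frac{\lambda\eps'}{e^\lambda-1}\Bigr).
\]
Here $\lambda\eps'/(e^\lambda-1)=\eps\lambda^2/(e^\lambda-1)+\lambda/k=o(\eps)$. This proves (a).

(b) Let $k=K$, $r=\lceil(1+m)\lambda^2\rceil$ and $J=\lceil r\lambda\rceil$. Then $J=o(k)$, $m=o(J)$ and $\log(k/J)\sim\lambda$.

\emph{The true shift.} By \eqref{z}, $\sum_{j\le J}z_j^2=O_p(\log\lambda)$. Uniformly in $j>J$ we have $z_j=(1+o_p(1))(j-\Gamma_j)/j$. For $i\le j$, the covariance of $(\Gamma_i-i)^2$ and $(\Gamma_j-j)^2$ is $2i^2+6i$. So $\sum_{J<j\le k}(\Gamma_j-j)^2/j^2$ has mean asymptotic to $\lambda$ and variance $O(\lambda)$. Hence $\sum z_j^2=\lambda(1+o_p(1))$ over either of the ranges $1\le j\le k$ and $J<j\le k$.

On either range, regress $e_j$ on $1$ and $w_j=\log((j+m)/(k+m))$. This has the same residuals as the regression of $\alpha Y_j$ on $1$ and $\log(j+m)$. We have $|w_j|\le\log(k/j)$ and $w_{\lceil uk\rceil}\to\log u$. So the Gram matrix of the regressors, divided by $k$, converges to that of $1$ and $\log u$ on $(0,1)$. By \eqref{z},
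\[
\sum_{j\le k}|z_j|\,(1+\log(k/j))=O_p(k^{1/2}).
\]
It follows that the projection of $z$ on the regressors has norm $O_p(1)$, and that the inner product of $z$ with the residual of $b$ is $O_p(k^{1/2}|A_k|)=o_p(\lambda)$. The residual of $b$ has squared norm $kA_k^2(c_\beta+o_p(1))$, where, with $U$ uniform on $(0,1)$,
\begin{align*}
c_\beta&={\rm Var}(U^\beta/\beta)-{\rm Cov}(U^\beta/\beta,\log U)^2\\
&=\frac1{(1+\beta)^2(1+2\beta)}-\frac1{(1+\beta)^4}=\frac1{(1+\beta)^2\chi(\beta)} .
\end{align*}
So the residual sum of squares equals \eqref{Sexp} on both ranges. On the first range it is $\alpha^2S_k(m)$; on the second we call it $S'$. Also $\sum_{j\le k}e_j^2=O_p(\lambda)=o_p(k)$. Hence $\alpha^2V_k/k\to_p1$, and the fitted slope of $\alpha Y_j$ on $\log(j+m)$ tends to $-1$ in probability.

\emph{The best shift.} Take $\gamma(x)=a_0-v\log(x+\mu)$ in $\cG$ with
\[
\sum_{j\le k}(\alpha Y_j-\gamma(j))^2\le\alpha^2S_k+1=O_p(\lambda).
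\]
Let $d(x)=\gamma(x)+\log(x+m)-\const$, with the constant from \eqref{e}. Then $\sum_{j\le k}d(j)^2=O_p(\lambda)$. By \eqref{MV} there are $x_1\in(r,4r)$ and $x_2\in(\lfloor k/4\rfloor,k)$ with $d'(x_i)=O_p(\lambda^{1/2}x_i^{-3/2})$. Multiplying by $x_i+m\le2x_i$ gives
\[
v\,\frac{x_i+m}{x_i+\mu}=1+O_p\bigl((\lambda/x_i)^{1/2}\bigr)=1+o_p(1).
\]
So the affine function $\ell(x)=(x+\mu)/v-(x+m)$ satisfies $\ell(x_i)=O_p((\lambda x_i)^{1/2})$. Its slope $1/v-1$ is therefore $O_p((\lambda/k)^{1/2})$, and $\mu-m=v\,\ell(-m)=O_p((\lambda r)^{1/2})$. It follows that
\[
\sum_{j>J}v^2\log^2\frac{j+\mu}{j+m}\le\frac{v^2(\mu-m)^2}J=O_p(1).
\]
Dropping the first $J$ terms and replacing $\mu$ by $m$ in $\gamma$, we get $(\alpha^2S_k+1)^{1/2}\ge(S')^{1/2}-O_p(1)$. Together with $S_k\le S_k(m)$ this proves \eqref{Sexp} for $S_k$.

\emph{The estimated shift.} By \eqref{mhat} and \eqref{lamL}, $\log((1+\hat m_k)/(1+m))=O_p(\eps')$. Hence, uniformly in $j$,
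\[
\Bigl|\log\frac{j+\hat m_k}{j+m}\Bigr|=O_p(\eps')\,\frac{1+m}{j+m} .
\]
As $\eps^2=O(\lambda/k)$, the sum of the squares of these terms is
\[
O_p\bigl((\eps')^2(1+m)\bigr)=O_p\bigl(1+\lambda^3/(e^\lambda-1)\bigr)=O_p(1).
\]
Using the coefficients fitted for the shift $m$, we obtain $S_k(\hat m_k)^{1/2}\le S_k(m)^{1/2}+O_p(1)$. Since $S_k(\hat m_k)\ge S_k$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
(a) Write $\Lambda=\Lambda_n$ and $K_0=k_n/\Lambda^2$. For $K=K_0$, and for $K=tk_n$ with $t>0$ fixed, we have $\lambda_K=\Lambda+O(\log\Lambda)$. By \eqref{knL},
\begin{equation}\label{balance}
k_nA_{k_n}^2=(1+\beta)^2\chi(\beta)\Lambda/(2\beta).
\end{equation}
So Proposition \ref{p4}(b) applies, and gives
\[
\frac{\alpha^2S_{K_0}}\Lambda\to_p1,\qquad \frac{\alpha^2S_{tk_n}}\Lambda\to_p1+\frac{t^{2\beta+1}}{2\beta},\qquad \frac{\alpha^2V_{tk_n}}{k_n}\to_pt .
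\]
By monotonicity the last two limits are locally uniform in $t>0$. Put $G(t)=1/t+t^{2\beta}/(2\beta)$, which has its unique minimum at $t=1$. Then, locally uniformly in $t=k/k_n$,
\[
k_n\Delta_k/\Lambda\ge G(t)-o_p(1),\qquad\text{while}\quad k_n\Delta_{k_n}/\Lambda\to_pG(1).
\]

It remains to exclude $k\notin[\eta k_n,k_n/\eta]$. Fix $M$ and then take $\eta>0$ small. On $\Omega_M$, outside an event of vanishing probability, we have $k_n\Delta_k/\Lambda\ge2G(1)$ in each of the following ranges.
\begin{itemize}
\item For $k\le K_0$, use Proposition \ref{p2}(a) with $x=2G(1)\Lambda/k_n$. The bound is $O(\Lambda^{-1/2})$.
\item For $K_0\le k\le\eta k_n$, use $\Delta_k\ge S_{K_0}/V_{\eta k_n}=(1/\eta+o_p(1))\Lambda/k_n$.
\item For $k_n/\eta\le k\le N$, use Proposition \ref{p2}(b) with $K=k_n/\eta$. Here $\omega_K^2\asymp\eta^{-2\beta}\Lambda/k_n$ and $K\omega_K^2\to\infty$.
\item For $k\ge N$, use Proposition \ref{p2}(c).
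\end{itemize}
Letting $M\to\infty$ gives $k^*/k_n\to_p1$. Since $k_nA_{k_n}^2\to\infty$, Proposition \ref{p4}(a) yields
\[
\hat\alpha_{k^*}/\alpha-1=(1+o_p(1))A_{k_n}/(1+\beta),
\]
and \eqref{balance} gives the stated limit. The interval ${\rm CI}_{k^*}$ has length $O_p(k_n^{-1/2})=o_p(|A_{k_n}|)$, so its coverage tends to $0$.

(b) Here $m_T\asymp m$ and $k_n=O(m)$. Definition \eqref{knR} says that $|p''(0)|k_n^{5/2}=6p(0)$. With \eqref{pbounds} this gives
\begin{equation}\label{rough}
k_n\omega_{k_n}^2\asymp1,\qquad \frac{m_T}{k_n^{3/2}}\asymp D_T^\beta\,\frac{k_n}m\to0,\qquad k_n\ge m^{4/5}/C .
\end{equation}
Moreover $k_n$ lies between constant multiples of the smaller and the larger of $n^{4/5}$ and $n^{2\beta/(2\beta+1)}$. So Proposition \ref{p3} applies with $K=k_n$ and $\varrho=\sigma$. In particular $k_n\Delta_{k_n}=O_p(1)$.

Apply Proposition \ref{p2}(a) with $K=\eta k_n$ and $x=\eta^{-1/2}/k_n$, part (b) with $K=k_n/\eta$ together with \eqref{omega}, and part (c). On $\Omega_M$, outside an event of probability at most $C\eta^{1/4}+o(1)$,
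\[
k_n\Delta_k\ge\min\bigl\{\eta^{-1/2},\ \eta^{-2\min(\beta,2)}/C\bigr\}\qquad\text{for all }k\notin[\eta k_n,k_n/\eta].
\]
Taking $M$ large and then $\eta$ small shows that $\log(k^*/k_n)$ is tight.

Let $(W,\tau')$ be a subsequential limit in distribution of $(\sigma W_{k_n},k^*/k_n)$. Along that subsequence $\sigma B_{k_n}$ converges jointly to $B$. The functionals $\cC$ and $\cA$ are jointly continuous in the path and in $t>0$. Under a change of sign of the path, $\cC$ is even and $\cA$ is odd. Proposition \ref{p3} and the definition of $k^*$ show that almost surely $\cC(\tau')\le\cC(t)$ for all rational $t>0$. So $\cC$ attains its minimum, and by Proposition \ref{p1}(a), $\tau'$ is its unique minimizer $\tau$. This identifies every subsequential limit. The expansion of $\hat\alpha_k$ in Proposition \ref{p3} now gives the joint convergence.

(c) Now $k_n/m\to0$. By (b) and \eqref{rough}, $\hat\alpha_{k^*}-\alpha_T=o_p(D_T^\beta)$. By \eqref{second}, $\alpha_T/\alpha-1\sim(1+\beta)cD_T^\beta$. By Proposition \ref{p3} the length of ${\rm CI}_{k^*}$ is $O_p(m_T/k_n^{3/2})=o_p(D_T^\beta)$, so its coverage tends to $0$.
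\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Under (C1), every subsequence has a further subsequence along which truncation is light or rough. So it suffices to treat these two regimes.

(a) Under light truncation, Theorem \ref{t1}(a) and Proposition \ref{p4}(a) give $\hat\lambda_{k^*}/\Lambda_n\to_p1$ and
\[
\frac1{2\hat\beta+1}=1-\frac{\log k^*}{\log n}=\frac1{2\beta+1}+O_p\Bigl(\frac{\log\Lambda_n}{\log n}\Bigr).
\]
Since $(\log\Lambda_n)^2/\log n\to0$, it follows that $\tilde k/\ko\to_p1$. At $K=\ko$ we have $K^{1/2}A_K/(1+\beta)={\rm sign}(c)/\sqrt{2\beta}$. Proposition \ref{p4}(a) and Anscombe's central limit theorem give the normal limit.

Under rough truncation, $\hat\beta$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one, and $\hat\lambda_{k^*}=O_p(1)$ by Proposition \ref{p3}. So $\log(\tilde k/k_n)$ is tight, and the same proposition gives $\hat\alpha_{\tilde k}-\alpha_T=O_p(m_T/k_n^{3/2})$. Under (C1), both this bound and $\alpha_T-\alpha$ are $O(D_T^\beta)$, by \eqref{rough} and \eqref{second}.

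(b) Put $K=k_n/\log n$, so that $k^\circ/K=k^*/k_n+o(1)$. After passing to a further subsequence there are three cases.

\emph{Light truncation with $K/(1+m)\to\infty$.} Here $KA_K^2=O(\Lambda_n/(\log n)^{2\beta+1})\to0$ and $D_T^\beta=o(|A_K|)$. By Proposition \ref{p4}(a), $\delta(\hat\lambda_{k^\circ})\to_p1$. The same proposition and Anscombe's theorem give the normal limit, with either $\alpha$ or $\alpha_T$.

\emph{Light truncation with $K/m$ converging to a finite limit.} Here $m=o(n^{2\beta/(2\beta+1)})$ and eventually $K\ge n^{2\beta/(2\beta+1)}/\log n$, so $m_T/K^{3/2}\to0$. Also
\[
|p''(0)|K^{5/2}/p(0)=O(D_T^\beta m^{1/2})\to0 .
\]
Proposition \ref{p3} with $\varrho=0$ shows that the statistic equals $I(1)^{1/2}\cA_K(1)+o_p(1)$. Its limit is standard normal by Proposition \ref{p1}(b). Since $K^{1/2}D_T^\beta\to0$, we may replace $\alpha_T$ by $\alpha$.

\emph{Rough truncation.} Here $m$ grows at least like a power of $n$, so \eqref{rough} gives $m_T/K^{3/2}\to0$. Proposition \ref{p3} applies at scale $K$ with $\kappa=\varrho=0$. The statistic equals $I(t)^{1/2}\cA_K(t)+o_p(1)$ at $t=k^*/k_n$. On a compact interval, $W_K$ depends only on the first $O(K)=o(k_n)$ exponential variables, and these contribute $o_p(1)$ to $W_{k_n}$. Hence $(\sigma W_{k_n},W_K)$ converges to a pair of independent Wiener processes. By the proof of Theorem \ref{t1}(b), $k^*/k_n$ converges jointly to $\tau$, which is a function of the first process. Conditioning on $\tau$ and applying Proposition \ref{p1}(b) to the second process gives the standard normal limit. If (C1) holds with $\zeta<\infty$, then $K=o(m)$ gives $K^{1/2}D_T^\beta\to0$, and again $\alpha_T$ may be replaced by $\alpha$.

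In all three cases $\hat\alpha_{k^\circ}/\alpha_T\to_p1$, so the statement on ${\rm CI}_{k^\circ}$ follows from Slutsky's lemma.
\end{proof}

\noindent{\it Verification of Remark 4.} The proof of Theorem \ref{t1}(a) uses only two properties of $\Delta_k$: the bound $\Delta_k\ge S_k/V_k$, and the expansion \eqref{Sexp} of its numerator at $k=k_n$. For $m=0$, both hold for $S_k(0)/V_k$. By \eqref{HL} with $\mu=0$, we have $\alpha H_k=1+\bar e-e_{k+1}+O((\log k)/k)$, so $1/H_k$ has the expansion in Proposition \ref{p4}(a). Finally $(\log k^*)/\Lambda_n\to_p1$, and $\delta(\hat\lambda_k)\to_p1$ at the selected values of $k$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Aban, I.B., Meerschaert, M.M. and Panorska, A.K. (2006). Parameter estimation for the truncated Pareto distribution. {\it J. Amer. Statist. Assoc.} 101, 270--277.
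\item Beirlant, J., Fraga Alves, M.I., Gomes, M.I. and Meerschaert, M.M. (2014). Extreme value statistics for truncated Pareto-type distributions. arXiv:1410.4097.
\item Beirlant, J., Fraga Alves, M.I. and Gomes, M.I. (2016). Tail fitting for truncated and non-truncated Pareto-type distributions. {\it Extremes} 19, 429--462. arXiv:1505.05189.
\item Beirlant, J., Vynckier, P. and Teugels, J.L. (1996). Tail index estimation, Pareto quantile plots, and regression diagnostics. {\it J. Amer. Statist. Assoc.} 91, 1659--1667.
\item Belzile, L.R. and Davison, A.C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.
\item Bhattacharya, A., Chen, B., van der Hofstad, R. and Zwart, B. (2020). Consistency of the PLFit estimator for power-law data. arXiv:2002.06870.
\item Bladt, M., Albrecher, H. and Beirlant, J. (2020). Threshold selection and trimming in extremes. {\it Extremes} 23, 629--665.
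\item Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. {\it Electron. J. Stat.} 9, 2751--2792.
\item Carpentier, A. and Kim, A.K.H. (2014). Adaptive confidence intervals for the tail coefficient in a wide second order class of Pareto models. {\it Electron. J. Stat.} 8, 2066--2110.
\item Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. {\it Statist. Sinica} 25, 1133--1144.
\item Chakrabarty, A. and Samorodnitsky, G. (2012). Understanding heavy tails in a bounded world or, is a truncated heavy tail heavy or not? {\it Stoch. Models} 28, 109--143.
\item Clauset, A., Shalizi, C.R. and Newman, M.E.J. (2009). Power-law distributions in empirical data. {\it SIAM Rev.} 51, 661--703.
\item Danielsson, J., de Haan, L., Peng, L. and de Vries, C.G. (2001). Using a bootstrap method to choose the sample fraction in tail index estimation. {\it J. Multivariate Anal.} 76, 226--248.
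\item Drees, H., Jan{\ss}en, A., Resnick, S.I. and Wang, T. (2020). On a minimum distance procedure for threshold selection in tail analysis. {\it SIAM J. Math. Data Sci.} 2, 75--102.
\item Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. {\it Stochastic Process. Appl.} 75, 149--172.
\item Goegebeur, Y., Beirlant, J. and de Wet, T. (2008). Linking Pareto-tail kernel goodness-of-fit statistics with tail index at optimal threshold and second order estimation. {\it REVSTAT} 6, 51--69.
\item Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\it Ann. Statist.} 12, 1079--1084.
\item Hall, P. and Welsh, A.H. (1985). Adaptive estimates of parameters of regular variation. {\it Ann. Statist.} 13, 331--341.
\item Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. {\it Ann. Statist.} 3, 1163--1174.
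\item Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.
\item Lockhart, R.A. (1985). The asymptotic distribution of the correlation coefficient in testing fit to the exponential distribution. {\it Canad. J. Statist.} 13, 253--256.
\end{list}
}

\end{document}
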